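# A Short Proof of the Sufficient-Statistic Memory AMP Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Huang, Yang, Zhang and Kurkoski showed that optimal damping turns memory approximate message passing (MAMP) into a sufficient-statistic MAMP (SS-MAMP), whose covariance matrices are L-banded and convergent. We derive their construction theorem from one identity: the damped error has the same inner product with every affine combination of the undamped errors. Singular covariances are included, and no densities, Lagrange multipliers or Kronecker products are needed. The only imported result on message passing is the standard state evolution. The original statement can be read with or without feedback of the damped messages, and our proof covers both readings. In three places the original wording needs a qualification, and we give a counterexample to each unqualified assertion.

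## I. Introduction

We consider the estimation of a vector $x\in\mathbb C^N$ with independent and identically distributed (IID) entries from $y=Ax+n$. The matrix $A\in\mathbb C^{M\times N}$ is known, the noise $n$ is Gaussian, and $M,N\to\infty$ at a fixed ratio.

### A. Background

The mean square error (MSE) of approximate message passing (AMP) [3] obeys a deterministic recursion called state evolution. Orthogonal/vector AMP [4], [5] has this property for right-unitarily invariant matrices. Takeuchi [6] established state evolution for algorithms with long memory. Liu, Huang and Kurkoski [7] introduced MAMP and the optimal damping studied here.

### B. Motivation and Related Works

State evolution need not converge. The construction theorem [1, Theorem 1] removes this difficulty for arbitrary local processors by damping. Its proof rests on more than a dozen lemmas. They involve an induction for the covariance, a Lagrangian for optimality, and a comparison of Gaussian densities for sufficiency. Sufficiency on the linear side takes six optimization problems and the eigenvectors of a Kronecker product.

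The conference version [2] also uses densities and a Lagrangian, and omits the fixed-point equations. The algebra of L-banded matrices is developed in [9]. The recent account [10] gives optimal damping for invertible covariances.

### C. Contributions

We replace this chain with three short lemmas.

- Noise rules out exact recovery. This settles the singular case.
- Damping selects the point nearest to $x$ in the affine hull of the available messages. One identity then gives L-bandedness, convergence and optimality.
- Each old message equals the new one plus independent noise. This gives minimum MSE (MMSE) and linear MMSE (LMMSE) sufficiency together.

We also obtain the linear fixed-point equation without the finite-time convergence supposed in the proof in [1].

### D. Connection to Existing Work

*Connection to long-memory message passing [8]:* The closest earlier argument is Takeuchi's. For positive definite covariances, he identifies optimal damping as a sufficient statistic by factoring a density, and computes its L-banded covariance [8, Eqs. (4)–(9)]. He also notes that noise forces eigenvectors with vanishing eigenvalues to become orthogonal to the all-ones vector [8, Proposition 1]. Our treatment of singular covariances develops that observation. It proves that dependent messages can be dropped without loss, which [1] asserts without proof.

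*Connection to classical estimation:* An efficient estimator is uncorrelated with its difference from any other unbiased estimator [11], [12]. Lemma 3 is an instance of this principle. Lemma 2 is a standard genie-aided bound. Lemma 4 combines the irrelevance of independent noise [13] with the Rao–Blackwell argument. Our contribution is the reduction of the theorem to these facts.

### E. Notation

We write $\langle a|b\rangle$ for the almost sure limit of $a^{\rm H}b/N$, and $\|a\|^2=\langle a|a\rangle$. Vectors at distance zero are identified, and Lipschitz maps respect this identification. The Euclidean norm is $\|\cdot\|_2$, conjugation is $(\cdot)^*$, and $\mathbf 1$ is the all-ones vector. An *affine combination* has deterministic complex coefficients that sum to one.

### F. Paper Outline

Section II describes the model. Sections III and IV prove the three lemmas, and Section V proves the theorem. The Appendix contains the counterexamples, which the proof does not use.

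## II. Preliminaries

### A. Problem Formulation

Let $A$, $x$ and $n\sim\mathcal{CN}(0,\sigma^2I)$ be independent, with $\sigma>0$. The assumptions of [1] are in force throughout.

**Assumption 1.** The common law $P_x$ of the entries of $x$ has mean zero, variance one, and a finite moment of some order above two.

**Assumption 2.** $A=U\Sigma\Omega^{\rm H}$, where $\Omega$ is Haar unitary and independent of $U\Sigma$. Almost surely, the spectral distribution of $AA^{\rm H}$ has a deterministic limit with compact support, and $N^{-1}{\rm tr}(AA^{\rm H})\to1$.

### B. Memory AMP

**Definition 1 (MAMP [7]).** A *memory iterative process* starts from $x_1=0$ and computes

$$
r_t=\gamma_t(y,X_t)=Q_ty+\sum_{i\le t}P_{t,i}x_i,\qquad x_{t+1}=\phi_t(R_t),\tag{1}
$$

where $X_t=[x_1\cdots x_t]$ and $R_t=[r_1\cdots r_t]$. The matrices are determined by $A$ and have bounded norms. Both $Q_tA$ and $P_{t,i}$ are polynomials in $A^{\rm H}A$, and $Q_tA+\sum_iP_{t,i}=I$. Each $\phi_t$ is separable and Lipschitz.

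The process is a *MAMP* if its errors $g_t=r_t-x$ and $f_t=x_t-x$ satisfy

$$
\langle g_i|f_j\rangle=0\qquad\text{for all } i,j.\tag{2}
$$

Since $f_1=-x$, condition (2) combines the three orthogonality conditions of [1]. Put $V_t^\gamma=[\langle g_i|g_j\rangle]_{i,j\le t}$ and $V_t^\phi=[\langle f_i|f_j\rangle]_{i,j\le t}$.

For $W\succeq0$, the *Gaussian model with covariance $W$* is $S_t=[s_1\cdots s_t]=x\mathbf 1^{\rm T}+Z$. Here $Z$ is independent of $(A,x,n)$ and has IID circularly symmetric Gaussian rows with $\mathbb E\{Z_{1,i}^*Z_{1,j}\}=w_{i,j}$. We import state evolution in the form used for MAMP in [1], [7].

**Lemma 1 (State Evolution [6, Theorem 1], [7]).** In a MAMP, the inner products of the errors exist and are deterministic. For linear estimators of the type (1) applied to $(y,X_t)$, the error inner products equal their limiting expectations when $X_t$ is replaced by the Gaussian model with covariance $V_t^\phi$. The same holds for separable Lipschitz estimators applied to $R_t$, with covariance $V_t^\gamma$.

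## III. L-Banded Covariance by Damping

### A. Optimal Damping

Let $\tilde e_1,\tilde e_2,\dots$ be the errors on either side of a MAMP. Call $\tilde e_i$ *retained* if it lies outside the span of its predecessors, and *discarded* otherwise. Let $\mathcal I_t$ index the retained errors up to time $t$. Their Gram matrix $\tilde V_{\mathcal I_t}$ is invertible. The damping of [1] is

$$
v_t=\frac1{\mathbf 1^{\rm T}\tilde V_{\mathcal I_t}^{-1}\mathbf 1},\qquad
[\zeta_{t,i}]_{i\in\mathcal I_t}=v_t\tilde V_{\mathcal I_t}^{-1}\mathbf 1,\qquad
e_t=\sum_{i\le t}\zeta_{t,i}\tilde e_i,\tag{3}
$$

with $\zeta_{t,i}=0$ for $i\notin\mathcal I_t$. The weights sum to one. The next lemma shows in particular that $\tilde e_1\ne0$, so $\mathcal I_t$ is nonempty.

**Lemma 2 (No Exact Recovery).** No estimator $\hat x$ computed from $(y,A)$ has $\|\hat x-x\|=0$.

*Proof.* Use the loss $\ell(u)=\min\{1,|u|^2\}$. Let $c$ be the Bayes risk for estimating a scalar $\xi\sim P_x$ from $2\xi+\mathcal{CN}(0,\sigma^2)$. The likelihood is everywhere positive and $P_x$ is not a point mass. Hence no posterior is a point mass, and $c>0$.

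Reveal $A$ and every entry of $x$ but the $j$-th. What remains is the same scalar channel with gain $\|a_j\|_2$, where $a_j$ is column $j$ of $A$. A gain below 2 can be simulated from gain 2 by scaling and adding noise. So the risk is at least $c$ whenever $\|a_j\|_2\le2$.

Since $N^{-1}\sum_j\|a_j\|_2^2\to1$, eventually at least half of the columns qualify. The expected average loss of $\hat x$ thus has lower limit at least $c/2$. By bounded convergence, the average loss cannot tend to zero almost surely. ∎

### B. The Damping Identity

Let $\mathcal H_t$ be the set of affine combinations of $\tilde e_1,\dots,\tilde e_t$. It contains $e_1,\dots,e_t$.

**Lemma 3 (Damping Identity).** Each discarded error is an affine combination of earlier retained errors. Moreover, for every $h\in\mathcal H_t$,

$$
\langle h|e_t\rangle=v_t,\qquad\text{and hence}\qquad\|h\|^2=v_t+\|h-e_t\|^2.\tag{4}
$$

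*Proof.* Write a discarded error as $\tilde e_i=\sum_jc_j\tilde e_j$ over earlier retained $j$. If $\sum_jc_j\ne1$, then

$$
0=\frac{\tilde e_i-\sum_jc_j\tilde e_j}{1-\sum_jc_j}
$$

is the error of an affine combination of messages, contrary to Lemma 2.

Thus every $h\in\mathcal H_t$ is an affine combination of retained errors. By (3), each of these has $\langle\tilde e_i|e_t\rangle=v_t$, so $\langle h|e_t\rangle=v_t$. Taking $h=e_t$ gives $\|e_t\|^2=v_t$. Expanding $\|h-e_t\|^2$ gives the second equality. ∎

## IV. Sufficient Statistic

As in the proofs in [1], the local MMSE and LMMSE are evaluated in the Gaussian model of state evolution.

**Definition 2 (Sufficiency).** In a Gaussian model:

- $s_t$ is *MMSE sufficient* if the MMSE of $x$ given $s_t$ equals that given $S_t$.
- $s_t$ is *LMMSE sufficient* if the least MSE of $Qy+\sum_iP_is_i$, subject to $QA+\sum_iP_i=I$, is unchanged by requiring $P_i=0$ for $i<t$.

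Messages $\{r_t,x_t\}$ are *sufficient* if, for every $t$, the first property holds for covariance $V_t^\gamma$ and the second for $V_t^\phi$. An *SS-MAMP* is a MAMP with sufficient messages.

**Lemma 4 (Old Messages Add Only Noise).** If $w_{i,t}=w_{t,t}$ for all $i\le t$, then $s_t$ is both MMSE and LMMSE sufficient. The matrix $W$ may be singular.

*Proof.* The differences $s_i-s_t$ are jointly circular Gaussian with $s_t-x$ and uncorrelated with it. They are therefore jointly independent of $(A,x,n,s_t)$, and observing them does not change the posterior of $x$. Also,

$$
Qy+\sum_iP_is_i=\Big[Qy+\Big(\sum_iP_i\Big)s_t\Big]+\sum_iP_i(s_i-s_t).
$$

The bracket satisfies the same constraint. The last sum has mean zero given $(A,x,n,s_t)$, so deleting it cannot increase the MSE. ∎

## V. Sufficient-Statistic MAMP

### A. Construction of SS-MAMP

Given processors $\{\gamma_t,\phi_t\}$, call their outputs $\tilde r_t,\tilde x_{t+1}$ the *raw* messages, with $\tilde x_1=0$. Apply (3) to each side to obtain the *damped* messages

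$$
r_t=\tilde R_t\zeta_t^\gamma,\qquad x_t=\tilde X_t\zeta_t^\phi.\tag{5}
$$

From now on, $g_t,f_t,V_t^\gamma,V_t^\phi$ refer to the damped messages. The processors can be fed in two ways.

- *Open loop:* $\tilde r_t=\gamma_t(y,\tilde X_t)$ and $\tilde x_{t+1}=\phi_t(\tilde R_t)$. The raw messages are those of the original algorithm. This is the recursion displayed in [1, Theorem 1].
- *Closed loop:* $\tilde r_t=\gamma_t(y,X_t)$ and $\tilde x_{t+1}=\phi_t(R_t)$. This is the recursion used in the proof of that theorem and in [2].

In either case the raw messages form a memory iterative process, as one sees by substituting (5).

**Theorem 1 (SS-MAMP Construction).** In either loop, suppose as in [1] that the raw errors satisfy (2). Then the damped messages are sufficient, and the following hold.

**(a)** The damped errors satisfy (2). In closed loop, the damped messages obey a recursion of the form (1), with processors $\gamma_t^{\rm ss},\phi_t^{\rm ss}$, and so form an SS-MAMP. The same is true in open loop if, on both sides, $\zeta_{t,t}\ne0$ whenever $t\in\mathcal I_t$.

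**(b)** The covariances are L-banded:

$$
V_t^\gamma=[v^\gamma_{\max(i,j)}],\qquad V_t^\phi=[v^\phi_{\max(i,j)}].
$$

The variances are given by (3), are nonincreasing, and converge to limits $v_\star^\gamma,v_\star^\phi$. If a damped error lies in the span of its predecessors, its message repeats the previous one.

**(c)** No affine combination of $r_1,\dots,r_t,\tilde r_1,\dots,\tilde r_t$ has smaller MSE than $r_t$, and likewise for $x_t$. Thus neither further damping nor another damping of the raw messages helps.

**(d)** In the setting of (a), let $\gamma_t^{\rm SE}(W)$ and $\phi_t^{\rm SE}(W)$ be the limiting MSEs of $\gamma_t^{\rm ss}$ and $\phi_t^{\rm ss}$ in the Gaussian model with covariance $[w_{i,j}]_{i,j\le t}$. On each side let $W_k=[v_{\max(i,j,k)}]$. This is the covariance when the messages before time $k$ are dropped and message $k$ fills their places. Assume the forgetting condition [1, Assumption 3]: for every fixed $k$,

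$$
\lim_{t\to\infty}\gamma_t^{\rm SE}(W_k^\phi)=v_\star^\gamma,\qquad
\lim_{t\to\infty}\phi_t^{\rm SE}(W_k^\gamma)=v_\star^\phi.\tag{6}
$$

Then

$$
v_\star^\gamma=\lim_{t\to\infty}\gamma_t^{\rm SE}(v_\star^\phi\mathbf 1\mathbf 1^{\rm T}).\tag{7}
$$

Suppose also that $v_t^\gamma$ reaches its limit in finite time, as the proof in [1] does, or else that $\{\phi_t^{\rm SE}\}$ is equicontinuous at $v_\star^\gamma\mathbf 1\mathbf 1^{\rm T}$ in the entrywise supremum norm. Then

$$
v_\star^\phi=\lim_{t\to\infty}\phi_t^{\rm SE}(v_\star^\gamma\mathbf 1\mathbf 1^{\rm T}).\tag{8}
$$

**(e)** For all $i\le t$, we have $v_t^\gamma\le\|\tilde r_i-x\|^2$ and $v_t^\phi\le\|\tilde x_i-x\|^2$. In open loop, the right-hand sides are the MSEs of the original MAMP.

*Proof.* We omit superscripts when an argument applies to both sides. Taking $h=e_s$ in (4) gives

$$
\langle e_s|e_t\rangle=v_t,\qquad\|e_s-e_t\|^2=v_s-v_t\qquad(s\le t).\tag{9}
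$$

The first equality and Lemma 4 prove sufficiency.

(a) By (2), the spans of the raw errors on the two sides are orthogonal. The damped errors lie in these spans, so they satisfy (2).

In closed loop, take $\gamma_t^{\rm ss}=\sum_{i\le t}\zeta^\gamma_{t,i}\gamma_i$ and $\phi_t^{\rm ss}=\sum_{i\le t}\zeta^\phi_{t+1,i+1}\phi_i$. These have the form (1), since $\sum_i\zeta^\gamma_{t,i}=1$.

In open loop, each raw message is by induction an affine combination of the damped messages up to the same time. For a retained message, solve (5) using $\zeta_{t,t}\ne0$. For a discarded one, use Lemma 3. Substituting these combinations into the same two sums gives the form (1).

(b) By (9), the covariances are L-banded and the positive sequence $v_t$ is nonincreasing, hence convergent. Also by (9), the vector $u=e_{t+1}/v_{t+1}-e_t/v_t$ is orthogonal to $e_1,\dots,e_t$, and $\|u\|^2=1/v_{t+1}-1/v_t$. If $e_{t+1}$ lies in their span, then $u=0$. Hence $v_{t+1}=v_t$ and $e_{t+1}=e_t$.

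(c) The error $h$ of any such combination lies in $\mathcal H_t$, so $\|h\|^2\ge v_t$ by (4).

(d) Every entry of $W_k$ lies in $[v_\star,v_k]$. Under either proviso, (8) therefore follows from (6) by letting $k\to\infty$.

For (7), let $s\le t$. The signal cancels in $\gamma_s^{\rm ss}-\gamma_t^{\rm ss}$, which leaves a linear function of the noise and the input errors. Adding independent Gaussian errors to the inputs cannot decrease its mean square, so that mean square is monotone in the input covariance. At $W_1^\phi$ it equals $v_s^\gamma-v_t^\gamma$, by Lemma 1 and (9).

Moreover $W_k^\phi\preceq W_1^\phi$, because by (9) the difference is the Gram matrix of the vectors $f_i-f_{\max(i,k)}$. The triangle inequality now gives

$$
\Big|\sqrt{\gamma_s^{\rm SE}(W_k^\phi)}-\sqrt{\gamma_t^{\rm SE}(W_k^\phi)}\Big|\le\sqrt{v_s^\gamma-v_t^\gamma}.
$$

Let $t\to\infty$ using (6). Next let $k\to\infty$, noting that $\gamma_s^{\rm SE}$ is an affine function of finitely many entries. Finally let $s\to\infty$ to obtain (7).

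(e) Take $h=\tilde e_i$ in (4). ∎

### B. Scope of the Theorem

**Remark 1.** In closed loop, the hypothesis of Theorem 1 holds as soon as each processor's output error is orthogonal to the errors of the inputs it receives. To see this, apply Lemma 1 inductively to the raw history. In the Gaussian model, an earlier raw error on the input side is a linear combination of the damped input errors plus a centered remainder. The remainder is independent of those errors and of $(A,x,n)$. Both parts are therefore orthogonal to the new output error.

**Remark 2.** Theorem 1 establishes every assertion of [1, Theorem 1] in both loops, apart from three readings that are false.

1. In closed loop, (c) and (e) do not extend to a comparison with a separately run algorithm, since feedback changes the later raw messages (Example 1). The argument in [1] also compares only combinations of the same messages. In open loop this issue does not arise.
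2. In open loop, the form (1) can fail if a retained message enters with weight exactly zero (Example 2).
3. Equation (8) does not follow from (6) alone (Example 3). Some proviso, such as the one made inside the proof in [1], is necessary.

## VI. Conclusion

Optimal damping is an orthogonal projection onto a growing affine set. Identity (4) expresses this, and it yields the covariance structure, convergence and optimality of SS-MAMP, including the singular case. In the Gaussian model the same orthogonality becomes independence, which gives both kinds of sufficiency.

## Appendix: Counterexamples for Remark 2

All three examples use one system. Let $x$ have uniform $\pm1$ entries, and let $\sigma=1$ and $M=2N$. Put

$$
A=\begin{bmatrix}\Omega^{\rm H}\\0\end{bmatrix},\qquad n=\begin{bmatrix}n'\\n''\end{bmatrix},\qquad z_0=\Omega n',\qquad z_i=\Pi^in''\quad(i\ge1),
$$

where $\Pi$ is the cyclic shift. The matrices $Q=[\Omega,0]$ and $Q=[\Omega,\Pi^i]$ satisfy $QA=I$. With all $P_{t,j}=0$, they are admissible linear processors with outputs $x+z_0$ and $x+z_0+z_i$.

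For $t<N$, the rows of $[z_0\cdots z_t]$ are standard complex Gaussian, and rows at cyclic distance above $t$ use disjoint noise entries. By the strong law of large numbers, we may compute with independent scalars $x,z_0,z_1,\dots$.

Below, each error on the $\gamma$ side is linear in the $z_i$. Each error on the $\phi$ side is a combination of $x$, the $z_i^*$, and even functions of $(z_i)$. These are orthogonal to every $z_j$, so (2) holds in both loops. We also use that the best multiple of $x+\mathcal{CN}(0,v)$ has coefficient $1/(1+v)$ and MSE $v/(1+v)$.

**Example 1 (Feedback Can Increase the MSE).** Let $\tilde r_1=x+z_0+z_1$ and $\phi_1=0$. For $t\ge2$, let $\tilde r_t=x+z_0+z_2$ and $\phi_t(S_t)=(s_1+s_2)^*/5$. Without damping, the output is $\frac25(x+z_0+\frac12z_1+\frac12z_2)^*$, with MSE $3/5$.

In closed loop, $r_1=\tilde r_1$ and $r_2=(\tilde r_1+\tilde r_2)/2$. For $t\ge3$, the message $x_t$ is therefore the best multiple of $(x+z_0+\frac34z_1+\frac14z_2)^*$. The noise variance is $13/8$, so $v_t^\phi=13/21>3/5$.

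**Example 2 (A Zero Weight in Open Loop).** Let $\tilde r_1=x+z_0$ and $\phi_1=0$. For $t\ge2$, let $\tilde r_t=x+z_0+z_1$ and $\phi_t(S_t)=s_2^*$. Then $\tilde r_2$ is retained with weight zero, so $r_2=r_1$. But $x_3=\tilde r_2^*/3$ depends on $z_1$, and is not a separable function of $R_2$.

**Example 3 (Forgetting Does Not Imply (8)).** Work in closed loop with $\tilde r_t=x+z_0+z_t$. Then $g_t=z_0+t^{-1}\sum_{i=1}^tz_i$ and $v_t^\gamma=1+1/t$. By (9), the increments $d_t=r_{t-1}-r_t$ are independent nondegenerate Gaussians. Put $\phi_1=0$ and

$$
\phi_t(S_t)=s_t^*+1-\frac{|s_{t-1}-s_t|}{\mathbb E|d_t|}\qquad(t\ge2).
$$

The variables $1-|d_t|/\mathbb E|d_t|$ are IID, centered and even in $(z_i)$, with some variance $c>0$.

Write $\phi_t^{\rm ss}=\sum_{i=2}^tb_i\phi_i$ and $a=\sum_ib_i$. Since $\tilde x_1=0$, the weights minimize, without constraint,

$$
|1-a|^2+\Big\|\sum_ib_ig_i^*\Big\|^2+c\sum_i|b_i|^2\ \ge\ \frac12+2\Big|a-\frac12\Big|^2+c\sum_i|b_i|^2 .
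$$

The inequality keeps only the $z_0^*$ component of the middle term. For $b_i=1/(2t-2)$ the left side tends to $1/2$, because $\|g_i-z_0\|\to0$. Hence $v_\star^\phi=1/2$, and the optimal weights satisfy $a\to1/2$ and $\sum_i|b_i|^2\to0$.

Replacing the inputs before time $k$ changes only $\phi_2,\dots,\phi_k$, whose weights tend to zero. The linear processors ignore their input messages. So (6) holds. Yet when all inputs equal $x+z_0$, the output of $\phi_t^{\rm ss}$ is $a(x+z_0^*+1)$. Therefore

$$
\phi_t^{\rm SE}(v_\star^\gamma\mathbf 1\mathbf 1^{\rm T})=|1-a|^2+2|a|^2\to\tfrac34\ne v_\star^\phi .
$$

Composing each $\phi_t$ with the running averages of its inputs gives the same example in open loop.
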